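\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\title{Least favourable immigration for variance estimation in critical branching processes and the first Painlev\'e equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\small \textbf{Abstract}}
\end{center}

\noindent The offspring variance of a critical branching process is estimated from one trajectory, the immigration laws being known and time-dependent. The immigration means $\alpha_n\to\infty$ and the variance bounds $\beta_n^2=o(n\alpha_n^2)$ vary regularly, and two ratios formed from them are assumed to converge. The offspring variance is bounded below and the third moment above. A series test decides whether consistent estimation is possible for all such immigration laws. When it is, the worst-case asymptotic minimax risk under truncated quadratic loss is found, including its constant. If $\alpha_n/n\to\infty$ and $\beta_n/\alpha_n$ is large enough, the test is $\sum (n/\alpha_n)^2=\infty$. The constant and the least favourable immigration are then given by the real solution of the first Painlev\'e equation with the longest pole-free half-line.

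\medskip
\noindent \textit{Key Words:} branching processes, immigration, offspring variance, minimax lower bound, second-order Fisher information, Painlev\'e equation.

\medskip
\noindent \textit{MSC:} Primary 60J80; Secondary 62C20, 62M05, 34M55.

\section{Introduction}

Branching processes with a growing inflow of immigrants describe renewing cell populations, in which dividing progenitor cells are replenished from a pool of stem cells (Yakovlev and Yanev, 2006; Hyrien and Yanev, 2010). A count of such a population does not tell the newborn from the newcomers, so the fluctuations of immigration mask those of reproduction. We determine how strong this masking can be when the quantity to be estimated is the offspring variance.

Let all the variables $X_{k,i}$ and $\xi_k$ be independent, with values in $\{0,1,2,\ldots\}$. The offspring numbers $X_{k,i}$ have a common law $F$, and the number of immigrants $\xi_k$ has law $Q_k$. The population sizes are
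\begin{equation}\label{def}
Z_0=0,\qquad Z_k=\sum_{i=1}^{Z_{k-1}}X_{k,i}+\xi_k,\quad k\ge 1.
\end{equation}
We observe $Z_1,\ldots,Z_n$ and estimate $b^2:=\Var X_{1,1}$. For reproduction, fix $M\ge 3$ and let $\cF$ be the set of laws $F$ with
\[
\E X_{1,1}=1,\qquad b^2\ge 1/M,\qquad \E X_{1,1}^3\le M.
\]
For immigration, fix regularly varying sequences $\alpha_n>0$ and $\beta_n\ge 1/2$ such that
\begin{equation}\label{A1}
\lim_{n\to\infty}\alpha_n=\infty\quad\mbox{and}\quad\lim_{n\to\infty}\frac{\beta_n^2}{n\alpha_n^2}=0,
\end{equation}
and denote the index of $\alpha_n$ by $\alpha$. Let $\cQ$ be the set of all sequences $Q=(Q_k)$ with $\E\xi_k=\alpha_k$ and $\Var\xi_k\le\beta_k^2$. Define
\[
A_n:=\sum_{k=1}^n\alpha_k,\qquad s_n^2:=A_n+\min(\alpha_n^2,\beta_n^2),\qquad w_n:=\frac{A_n}{s_n^2},\qquad B_n:=\sum_{k=1}^n w_k^2 .
\]
We assume that the limits
\begin{equation}\label{A2}
m:=\lim_{n\to\infty}\frac{\alpha_n}{s_n}\quad\mbox{and}\quad v:=\lim_{n\to\infty}\frac{\beta_n}{s_n}
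\end{equation}
exist in $[0,\infty]$. This is automatic if each of $\alpha_n$ and $\beta_n$ is asymptotic to a sequence of the form $cn^{a}(\log n)^{d}$. It follows that $w_n\to w:=1-\min(m,v)^2\in[0,1]$. These assumptions are in force throughout.

For homogeneous immigration, Winnicki (1991) and Ma and Wang (2010) found limit laws for conditional least squares estimators (CLSE) of the variances, and Lu (2026) studied optimal weights for estimating the drift. Theorems on the non-existence of consistent estimators in homogeneous branching models go back to Lockhart (1982) and Winnicki (1991). For growing immigration, functional limit theorems are given by Rahimov (2007) and by Barczy and Bezd\'any (2026). The closest work is that of Rahimov and Yanev (2012), who take the immigration means and variances as known. Under fourth moment, regular variation and Lindeberg conditions, they prove that the CLSE of $b^2$ is asymptotically normal with rate $(n\theta_n)^{1/2}$, where
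\[
\theta_n=\frac{nA_n^2}{nA_n^2+\sum_{k=1}^n\gamma_k^4},\qquad \gamma_k^4=\Var(\xi_k-\alpha_k)^2 .
\]
They close by asking about the consistency of estimators with other weights. We are not aware of a published lower bound for this problem.

Here an estimator may depend on the whole sequence $Q$. Our lower bounds therefore apply to every estimator that uses only the immigration means and variances, and in particular to the CLSE with any weights. The estimators that attain the bounds do use more than two moments of $Q_k$. Put
\[
\eta_k:=\frac{\xi_k-\alpha_k}{s_k},\qquad U_k:=\frac{Z_k-Z_{k-1}-\alpha_k}{s_k},\qquad \zeta_k:=\frac{Z_{k-1}}{s_k^2},\qquad c_k:=\E\cos\frac{\eta_k}{4},
\]
and let $\widetilde b_n^2$ be a point $u\in[1/M,M]$ that minimizes
\begin{equation}\label{cos}
\left|\sum_{k=1}^n w_k\left(c_ke^{-u\zeta_k/32}-\cos\frac{U_k}{4}\right)\right| .
\end{equation}

The lower bounds need only one-parameter families of offspring laws. Let $\cF_0$ be the set of offspring laws with mean one, finite variance, and positive mass at each of $0,1,2$. For $F\in\cF_0$ with variance $b^2$, put
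\[
F_u:=F+\frac{u-b^2}{2}\,(\delta_0-2\delta_1+\delta_2).
\]
Call $u$ admissible if $F_u\in\cF_0$. The admissible values form an open interval, and $F_u$ has variance $u$.

\head{Theorem 1} Assume Eq.~(\ref{A1})-(\ref{A2}).

(i) If $B_n\to\infty$, then $\widetilde b_n^2-b^2=O_P(B_n^{-1/2})$ uniformly in $F\in\cF$ and $Q\in\cQ$.

(ii) If $B_n$ is bounded, there is $Q^\ast\in\cQ$, with variances exactly $\beta_k^2$, which has the following property. For every $F\in\cF_0$, the laws of the infinite trajectory $(Z_k)_{k\ge1}$ under $(F_u,Q^\ast)$, $u$ admissible, are mutually absolutely continuous. Hence $b^2$ has no consistent estimator under $Q^\ast$, even if the offspring law is known to be concentrated on $\{0,1,2\}$.

\medskip
The constant in the risk is expressed by the functional
\begin{equation}\label{I}
I(\nu):=\sup_{f\in C_c^\infty(\mathbb{R})}\int(2f''-f^2)\,d\nu
\end{equation}
of a probability law $\nu$. When finite, it equals $\int (p'')^2/p$, where $p$ is the density of $\nu$. This is the Fisher information of order two of Lions and Toscani (1995) and Bobkov (2024). Let $\cK$ be the set of laws with
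\[
\nu((-\infty,-m))=0,\qquad \int x\,d\nu\le 0,\qquad \int x^2\,d\nu\le v^2,
\]
where the first or the last condition is void if $m$ or $v$ is infinite. For $u>0$ define
\[
J(u):=\min_{\nu\in\cK}I\big(\nu\ast N(0,wu)\big),\qquad I_n(u):=\tfrac14 J(u)B_n .
\]
If $w=0$, then $J$ does not depend on $u$. The next theorem shows that $1/I_n(b^2)$ is the exact asymptotic minimax variance under the worst immigration in $\cQ$.

\head{Theorem 2} Assume Eq.~(\ref{A1})-(\ref{A2}) and $B_n\to\infty$.

(i) There are estimators $\widehat b_n^2$, depending on $Q$, such that for every $H>0$
\[
\limsup_{n\to\infty}\ \sup_{Q\in\cQ}\ \sup_{F\in\cF}\ \E\min\left\{I_n(b^2)\big(\widehat b_n^2-b^2\big)^2,\,H\right\}\le 1 .
\]

(ii) Let $F\in\cF_0$ have variance $b^2$. There is $Q^\ast\in\cQ$, with variances exactly $\beta_k^2$, such that for all estimators $T_n$ and every $H>0$
\begin{equation}\label{lower}
\liminf_{n\to\infty}\ \sup_{u:\ I_n(b^2)(u-b^2)^2\le H/4}\ \E_{F_u,Q^\ast}\min\left\{I_n(b^2)(T_n-u)^2,\,H\right\}\ge\frac{H}{H+4\pi^2}.
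\end{equation}

\medskip
When immigration is large and strongly dispersed, it is constrained only by its mean and its non-negativity. The minimization defining $J$ is then solved by the first Painlev\'e equation
\begin{equation}\label{PI}
y''(t)=6y(t)^2-t .
\end{equation}
Let $\omega$ be the supremum of all $a$ such that Eq.~(\ref{PI}) has a real solution without poles on $(-a,\infty)$.

\head{Theorem 3} The number $\omega$ is finite, and Eq.~(\ref{PI}) has exactly one real solution $y_\ast$ without poles on $(-\omega,\infty)$. Every law $\nu$ on $[0,\infty)$ with finite positive mean satisfies
\begin{equation}\label{ineq}
\left(\int x\,d\nu\right)^4 I(\nu)\ \ge\ \kappa:=6\left(\frac{4\omega}{5}\right)^5 .
\end{equation}
Equality holds exactly for the rescalings of the probability density $p_\ast$ on $(0,\infty)$ determined by
\[
p_\ast''(x)=12\,y_\ast(x-\omega)\,p_\ast(x),\qquad p_\ast(0+)=p_\ast'(0+)=0 .
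\]
Moreover, $p_\ast(x)=O(e^{-x})$ as $x\to\infty$.

\medskip
The real tritronqu\'ee solution has no pole on $(-2.384,\infty)$ (Adali and Tanveer, 2014). The density proportional to $x^5e^{-x^2/2}$ has $I=17$ and squared mean $225\pi/128$. Hence $2.38<\omega<3.05$. Let $W_\ast$ have the extremal law in Eq.~(\ref{ineq}), scaled to mean one, and put $v_\ast^2:=\Var W_\ast$.

\head{Corollary 1} Assume Eq.~(\ref{A1})-(\ref{A2}).

(i) If $\min(\alpha_n^2,\beta_n^2)=o(n\alpha_n)$, then $I_n(b^2)\sim n/(2b^4)$, and Eq.~(\ref{lower}) holds with any $Q\in\cQ$ in place of $Q^\ast$.

(ii) If $\alpha_n/n\to\infty$ and $\liminf\beta_n/\alpha_n\ge v_\ast$, then $B_n\to\infty$ if and only if $\sum_k(k/\alpha_k)^2=\infty$. In that case
\[
I_n(b^2)\sim\frac{\kappa}{4(\alpha+1)^2}\sum_{k=1}^n\left(\frac{k}{\alpha_k}\right)^2 .
\]

\medskip
The examples compare these bounds with Theorem 1 of Rahimov and Yanev (2012). We read its Lindeberg condition with the usual normalization by $(\sum_{k\le n}\gamma_k^4)^{1/2}$, which is how its proof uses it.

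\head{Example 1 (Poisson immigration)} Let $\xi_k$ be Poisson with mean $\alpha_k=o(k)$. The CLSE has asymptotic variance $2b^4(2\alpha+3)^2/((4\alpha+5)n)$. By Corollary 1(i) its rate is optimal, and its efficiency is $(4\alpha+5)/(2\alpha+3)^2\le 5/9$.

\head{Example 2 (Immigration in bursts)} Let $\xi_k=\lceil k^{3/2}\rceil$ with probability $k^{-3/4}$, and $\xi_k=0$ otherwise. Then $\alpha_k\sim k^{3/4}$, $\Var\xi_k\sim k^{9/4}$ and $\gamma_k^4\sim k^{21/4}$. The error of the CLSE grows like $n^{3/8}$, whereas Corollary 1(i) gives the optimal variance $2b^4/n$.

\head{Example 3 (Painlev\'e immigration)} Let $\alpha_n/n\to\infty$ and $\beta_k^2=v_\ast^2\alpha_k^2+1/4$. Let $\xi_k$ be distributed as $\lfloor\alpha_kW_\ast+V\rfloor$, where $V$ is uniform on $(0,1)$ and independent of $W_\ast$. We check in Section 5 that the absolute continuity in Theorem 1(ii) and the bound in Theorem 2(ii) hold for this immigration. It also meets the conditions of Rahimov and Yanev, with $n\theta_n$ of order $n^3/\alpha_n^2$. If $\alpha<3/2$, no estimator improves their rate. If $\alpha_n=n^{3/2}$, the CLSE is inconsistent, while the optimal variance is $25/(\kappa\log n)$. If $\alpha_n\sim n^{3/2}(\log n)^d$, a consistent estimator exists if and only if $d\le 1/2$.

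\medskip
The variational definition in Eq.~(\ref{I}) and the search for a least favourable law follow Huber (1964), who treated a location parameter and the ordinary Fisher information. For that information, minimization on a half-line leads to a linear differential equation (Bercher and Vignat, 2009). Recovering a Gaussian variance from a characteristic function, as in Eq.~(\ref{cos}), is familiar in deconvolution (Butucea and Matias, 2005), and we pass from $\widetilde b_n^2$ to $\widehat b_n^2$ by Le Cam's one-step method. Intervals of existence of real solutions of Eq.~(\ref{PI}) are studied by Joshi and Kitaev (2005). We know of no earlier link between them and an information inequality.

\section{Preliminaries}

Below, $Y$ is a standard normal variable independent of everything else, $\E_{k-1}$ is conditional expectation given $Z_1,\ldots,Z_{k-1}$, and ``$\Rightarrow$'' is weak convergence. The constants $c,C>0$ may change from line to line. We begin with the functional $I$.

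\head{Lemma 1} $I(\nu)$ is finite if and only if $\nu$ has a density $p\in C^1(\mathbb{R})$ such that $p'$ is absolutely continuous and $p''=hp$ with $h\in L^2(\nu)$. In that case $I(\nu)=\int h^2d\nu>0$ and
\begin{equation}\label{square}
\int(h-f)^2d\nu=I(\nu)-\int(2f''-f^2)\,d\nu,\qquad f\in C_c^\infty .
\end{equation}
The functional $I$ is weakly lower semicontinuous and translation invariant, and it does not increase under convolution. Dilation of $\nu$ by a factor $c$ multiplies it by $c^{-4}$.

\head{Proof.} Let $I(\nu)<\infty$. Optimizing over the multiples of $f$ gives $(\int f''d\nu)^2\le I(\nu)\int f^2d\nu$. By the Riesz theorem, $\nu''=h\nu$ in the sense of distributions, with $h\in L^2(\nu)$. Since $\nu''$ is a finite measure, $\nu$ has a continuous density $p$, and then $p''=hp$ is integrable. Conversely, if $p''=hp$, then $\int(2f''-f^2)d\nu=\int h^2d\nu-\int(h-f)^2d\nu$, and $C_c^\infty$ is dense in $L^2(\nu)$. A density cannot be affine on $\mathbb{R}$, so $I(\nu)>0$. The other statements follow directly from Eq.~(\ref{I}).

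\head{Lemma 2} The set $\cK$ is convex and weakly compact. The laws of $\eta_k$, $k\ge1$, $Q\in\cQ$, are tight, and all their limit points as $k\to\infty$ lie in $\cK$. The function $J$ is finite, positive and continuous. For $u>0$ and $\varepsilon\in(0,1)$ there is $f\in C_c^\infty$ such that
\begin{equation}\label{dual}
\int(2f''-f^2)\,d\big(\nu\ast N(0,wu)\big)>(1-\varepsilon)J(u)\quad\mbox{for all }\nu\in\cK .
\end{equation}

\head{Proof.} Since $\min(m,v)\le1$, we have $\int|x|\,d\nu\le2$ on $\cK$. Also
\begin{equation}\label{abs}
\E|\eta_k|\le\min(2\alpha_k,\beta_k)/s_k\le 2 .
\end{equation}
This gives tightness. The conditions on the support and on the second moment pass to weak limits. The condition on the mean does so by Fatou's lemma if $m<\infty$, and by uniform integrability if $v<\infty$. Thus $\cK$ is compact and contains the limit points, and the minimum defining $J$ is attained and positive. To see that it is finite, take $\nu=\delta_0$ if $w>0$, and the density proportional to $(1-x^2)_+^4$ if $w=0$. The set $\cK$ is closed under dilations by factors below one, so Lemma 1 gives $J(u)\le J(u')\le(u/u')^2J(u)$ for $u'<u$. Hence $J$ is continuous.

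The left side of Eq.~(\ref{dual}) is concave in $f$, and it is affine and continuous in $\nu$ on a compact convex set. For such a function $\sup_f\min_\nu=\min_\nu\sup_f$ (Fan, 1953). This proves Eq.~(\ref{dual}).

\head{Lemma 3} We have $\E(Z_{k-1}/A_k-1)^2\to0$, uniformly in $Q\in\cQ$ and in critical offspring laws whose variances are bounded by a common constant.

\head{Proof.} By Karamata's theorem, $A_n\sim n\alpha_n/(\alpha+1)\sim A_{n-1}$. We have $\E Z_n=A_n$, and Eq.~(\ref{A1}) gives $\Var Z_n\le b^2nA_n+\sum_{k\le n}\beta_k^2=o(A_n^2)$.

\medskip
Next we introduce the estimating functions. For $f$ with bounded derivatives of orders $0,\ldots,4$, define
\[
G_k(t):=\E f(\eta_k+\sqrt t\,Y),\qquad \Psi_n(u):=\sum_{k=1}^n w_k\big(f(U_k)-G_k(u\zeta_k)\big).
\]
We have $G_k'(t)=\frac12\E f''(\eta_k+\sqrt t\,Y)$ and $|G_k'|+|G_k''|\le C$. In all statements about $\Psi_n$ and the estimators, the symbols $o$, $o_P$ and $O_P$ are uniform in $F\in\cF$ and $Q\in\cQ$.

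\head{Proposition 1} If $B_n\to\infty$, then
\begin{equation}\label{zeta}
\sum_{k=1}^n w_k|\zeta_k-w_k|=o_P(B_n).
\end{equation}
Moreover, $\Psi_n(b^2)=S_n+o_P(B_n^{1/2})$, where
\[
\E S_n^2\le\sum_{k=1}^n w_k^2\,\E f^2(\eta_k+b\sqrt{w_k}\,Y)+o(B_n).
\]

\head{Proof.} Lemma 3 gives $\E|\zeta_k-w_k|=o(w_k)$, and Eq.~(\ref{zeta}) follows. Given the past, $U_k$ is the sum of $\eta_k$ and $Z_{k-1}$ independent terms $(X_{k,i}-1)/s_k$. Replace these terms one at a time by normal variables with the same mean and variance. Taylor's formula yields
\begin{equation}\label{lind}
\big|\E_{k-1}f(U_k)-G_k(b^2\zeta_k)\big|\le CZ_{k-1}/s_k^3=C\zeta_k/s_k .
\end{equation}
Let $S_n:=\sum_{k\le n}w_k(f(U_k)-\E_{k-1}f(U_k))$. This is a martingale, so $\E S_n^2\le\sum_{k\le n} w_k^2\E f^2(U_k)$. By Eq.~(\ref{lind}) applied to $f^2$,
\[
\big|\E f^2(U_k)-\E f^2(\eta_k+b\sqrt{w_k}\,Y)\big|\le C/s_k+C\,\E|\zeta_k-w_k|\to0 .
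\]
This proves the bound on $\E S_n^2$.

Since $\E\zeta_k\le w_k\le1$, Eq.~(\ref{lind}) also gives $\E|\Psi_n(b^2)-S_n|\le C\sum_{k\le n}w_k/s_k$. If $\alpha>0$, then $\sum s_k^{-2}\le\sum A_k^{-1}<\infty$. For every $K$ we have $\sum_{K<k\le n}w_k/s_k\le B_n^{1/2}(\sum_{k>K}s_k^{-2})^{1/2}$, so the whole sum is $o(B_n^{1/2})$. If $\alpha=0$, then $B_n\sim n$ and $s_k^2/k\to\infty$, which gives the same conclusion.

\medskip
We turn to the Fisher information of the family $F_u$. Fix $F\in\cF_0$ and a compact interval $\Theta$ of admissible values. Let $\mu_u$ be the law of $X_{1,1}-1$ under $F_u$, and let $\tau:=(\delta_{-1}+2\delta_0+\delta_1)/4$. There is $q\in(0,1)$ with $\mu_u\ge q\tau$ for all $u\in\Theta$. For a law $R$ on $\mathbb{Z}$, write $\Delta R(j):=R(j+1)-2R(j)+R(j-1)$ and
\[
D_r(R):=\sum_j\frac{|\Delta R(j)|^r}{(R\ast\mu_u)(j)^{r-1}},\qquad r=2,4,
\]
with $0/0=0$. The functional $D_r$ is convex and translation invariant, so it does not increase under convolution. Since $|\Delta R|\le 4R\ast\tau$, it is at most $(4/q)^r$.

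Given $Z_{k-1}=z\ge1$, the increment $Z_k-z$ has law $P_u:=Q_k\ast\mu_u^{\ast z}$, and
\[
\partial_uP_u=\frac z2\,\Delta\big(Q_k\ast\mu_u^{\ast(z-1)}\big).
\]
The score $\partial_uP_u/P_u$ therefore has mean zero and $r$th moment $(z/2)^rD_r(Q_k\ast\mu_u^{\ast(z-1)})$. For $z=0$ the score vanishes. Denote its second moment by $i_k(z,u)$. Then
\begin{equation}\label{ik}
i_k(z,u)\le\frac{z^2}{4}D_2(Q_k).
\end{equation}
The scores of successive steps are martingale differences. Hence the Fisher information of $(Z_1,\ldots,Z_n)$ is $\sum_{k\le n}\E_ui_k(Z_{k-1},u)$, where $\E_u$ refers to $F_u$.

\head{Lemma 4} We have $i_k(z,u)\le C$ for all $k$, $z$, $Q$ and $u\in\Theta$. If $w>0$, $Q\in\cQ$, $\eta_k\Rightarrow\nu$, and $u_k\to u$ in $\Theta$, then
\[
\lim_{k\to\infty}\E_{u_k}i_k(Z_{k-1},u_k)=\frac{w^2}{4}\,I\big(\nu\ast N(0,wu)\big).
\]

\head{Proof.} We extract a binomial part from the offspring law, as is usual for local limit theorems. Since $\mu_u\ge q\tau$, the law $Q_k\ast\mu_u^{\ast(z-1)}$ is a mixture of translates of $\tau^{\ast K}$, where $K$ is binomial with parameters $z-1$ and $q$. For fixed $K$, let $l=2K+2$ and let $\Sigma$ be the sum of independent symmetric signs $\epsilon_1,\ldots,\epsilon_l$. By exchangeability,
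\[
\Delta\tau^{\ast K}(j)=4\,\E(\epsilon_1\epsilon_2;\ \Sigma=2j)=\frac{4(4j^2-l)}{l(l-1)}\,\tau^{\ast(K+1)}(j).
\]
We have $\tau^{\ast K}\ast\mu_u\ge q\tau^{\ast(K+1)}$ and $\E\Sigma^8\le Cl^4$, so $D_4(\tau^{\ast K})\le C(K+1)^{-4}$. For the binomial variable, $\E(K+1)^{-4}\le Cz^{-4}$. By convexity of $D_4$, the fourth moment of the score is bounded. In particular $i_k\le C$.

Let $p>0$ be the density of $\nu\ast N(0,wu)$. Take integers $z=z_k$ and $j=j_k$ with $z/s_k^2\to w$ and $x_k:=(j-\alpha_k)/s_k\to x$. By Fourier inversion,
\[
s_kP_{u_k}(j)=\frac1{2\pi}\int_{|t|\le\pi s_k}e^{-{\rm i}tx_k}\,\E e^{{\rm i}t\eta_k}\,\widehat\mu_{u_k}(t/s_k)^{z}\,dt .
\]
The formula for $s_k\partial_uP_{u_k}(j)$ has $z(\cos(t/s_k)-1)\widehat\mu_{u_k}(t/s_k)^{z-1}$ as its last factor. Uniformly on $\Theta$, we have $\widehat\mu_u(t)=1-ut^2/2+o(t^2)$, and $|\widehat\mu_u(t)|\le1-q\sin^2(t/2)\le e^{-ct^2}$ for $|t|\le\pi$. By dominated convergence the two expressions tend to $p(x)$ and $wp''(x)/2$. Also, $(j-\alpha_k)/s_k$ converges in law to $p$ when $j$ has law $P_{u_k}$. By the extended continuous mapping theorem, the score converges in law to $wp''/(2p)$ under $p$. Its fourth moments are bounded, so $i_k(z_k,u_k)\to w^2I(p)/4$. Finally, $\zeta_k\to w$ in probability by Lemma 3, and $i_k$ is bounded.

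\medskip
For $w=0$ we use Eq.~(\ref{ik}) together with the following lemma. In it, $p''/\sqrt p$ means zero where $p$ vanishes.

\head{Lemma 5} Let $p_k$ and $p$ be densities with finite $I$. Suppose that $p_k\to p$ locally uniformly and $p_k''/\sqrt{p_k}\to p''/\sqrt p$ in $L^2(\mathbb{R})$. Let $R_k$ be the law of $\lfloor a_k+\sigma_kW_k+V\rfloor$, where $a_k\in\mathbb{R}$, $\sigma_k\to\infty$, $W_k$ has density $p_k$, and $V$ is an independent uniform variable on $(0,1)$. Then
\[
\limsup_{k\to\infty}\ \sigma_k^4\sup_{u\in\Theta}D_2(R_k)\le I(p).
\]

\head{Proof.} Let $\Lambda(y)=(1-|y|)_+$ and $\Gamma=\Lambda\ast\Lambda$. The function $\Gamma$ is supported on $[-2,2]$, and
\[
\Gamma''=\Delta\Lambda,\qquad \sum_j\Gamma(y-j)=1,\qquad \Gamma(y)\le\Lambda(y-1)+\Lambda(y)+\Lambda(y+1).
\]
We have $R_k(j)=\int\Lambda(a_k+\sigma_kx-j)p_k(x)\,dx$. Two integrations by parts give
\[
\sigma_k^2\Delta R_k(j)=\int\Gamma(a_k+\sigma_kx-j)\,p_k''(x)\,dx .
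\]
By the Cauchy-Schwarz inequality,
\[
\sigma_k^4\sup_{u\in\Theta}D_2(R_k)\le\int\frac{p_k''(x)^2}{p_k(x)}\sum_j\Gamma(a_k+\sigma_kx-j)\,\rho_k(j)\,dx,
\]
where
\[
\rho_k(j):=\sup_{u\in\Theta}\frac{\int\Gamma(a_k+\sigma_ky-j)p_k(y)\,dy}{(R_k\ast\mu_u)(j)}\le\frac4q .
\]
Fix $x$ with $p(x)>0$, and let $|a_k+\sigma_kx-j_k|\le2$. The numerator of $\rho_k(j_k)$, multiplied by $\sigma_k$, tends to $p(x)$. So does $\sigma_kR_k(j_k-l)$ for each fixed $l$. The laws $\mu_u$ are tight, and hence $\limsup\rho_k(j_k)\le1$. The sum over $j$ is thus bounded by $4/q$, and its upper limit is at most one wherever $p>0$. Since $(p_k'')^2/p_k\to(p'')^2/p$ in $L^1$, the claim follows from the reverse Fatou lemma.

\medskip
We can now construct the least favourable immigration.

\head{Proposition 2} Let $F\in\cF_0$ have variance $b^2$. There is $Q^\ast\in\cQ$, with variances exactly $\beta_k^2$, under which
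\begin{equation}\label{info}
\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \sup_{|u-b^2|\le\delta}\ w_k^{-2}\,\E_ui_k(Z_{k-1},u)\le\frac{J(b^2)}{4}.
\end{equation}
If $w=0$, then $Q^\ast$ does not depend on $F$, and for all $F$ and $\Theta$
\begin{equation}\label{info0}
\limsup_{k\to\infty}\ s_k^4\sup_{u\in\Theta}D_2(Q_k^\ast)\le J .
\end{equation}

\head{Proof.} Let $\nu\in\cK$ attain $J(b^2)$. A shift to the right lets us assume that $\nu$ has mean zero. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\chi_k=\chi(\cdot/N_k)$, where $N_k\to\infty$ and $\nu([-N_k,N_k])>0$. We choose $N_k=o(\alpha_k/s_k)$ if $m=\infty$, and $N_k=o(\beta_k/s_k)$ if $v=\infty$. Let $W_k$ have the law proportional to $\chi_k^4\,d\nu$. Then $W_k\Rightarrow\nu$, $\E W_k\to0$ and $\limsup\Var W_k\le v^2$.

Let $\sigma_k$ be the largest number in $[0,s_k]$ such that
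\[
\alpha_k+\sigma_k(W_k-\E W_k)\ge0\ \mbox{ a.s.}\quad\mbox{and}\quad\sigma_k^2\,\Var W_k\le\beta_k^2-\tfrac14 .
\]
If $\min(m,v)=0$, then $W_k=0$ and $\sigma_k=s_k$. Otherwise $\sigma_k/s_k\to1$, by Eq.~(\ref{A2}) and the choice of $N_k$. Let $R_k$ be the law of $\lfloor\alpha_k+\sigma_k(W_k-\E W_k)+V\rfloor$. This rounding preserves the mean and adds at most $1/4$ to the variance, so $(R_k)\in\cQ$.

Two-point laws on $\{0,L\}$ with mean $\alpha_k$ have arbitrarily large variance. We can therefore mix $R_k$ with one of them, given weight at most $s_k^{-5}$, so that the mixture $Q_k^\ast$ has variance exactly $\beta_k^2$. Under $Q^\ast$ we have $\eta_k\Rightarrow\nu$. If $w>0$, Eq.~(\ref{info}) follows from Lemma 4.

Let $w=0$. Then $\nu$ can be chosen independently of $F$, and its density $p$ has $I(p)=J$. By Bobkov (2024: Theorem 1.3), $(\int(p')^2/p)^2\le3I(p)<\infty$. Where $\chi_k^4p>0$,
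\[
\frac{(\chi_k^4p)''}{(\chi_k^4p)^{1/2}}=\chi_k^2\frac{p''}{\sqrt p}+8\chi_k\chi_k'\frac{p'}{\sqrt p}+\big(12(\chi_k')^2+4\chi_k\chi_k''\big)\sqrt p ,
\]
and $(\chi_k^4p)''=0$ almost everywhere on the remaining set. The last two terms tend to zero in $L^2$, so Lemma 5 applies to $R_k$. By convexity, $D_2(Q_k^\ast)\le D_2(R_k)+(4/q)^2s_k^{-5}$. This proves Eq.~(\ref{info0}). Together with Eq.~(\ref{ik}) and Lemma 3, it gives Eq.~(\ref{info}).

\section{Proof of Theorem 1}

(i) Take $f(x)=-\cos(x/4)$. Then $G_k(t)=-c_ke^{-t/32}$, and the expression in Eq.~(\ref{cos}) is $|\Psi_n(u)|$. By Eq.~(\ref{abs}), $c_k\ge1-\E|\eta_k|/4\ge1/2$. Hence, for all $u\in[1/M,M]$,
\[
-\Psi_n'(u)\ge\frac1{64}\sum_{k=1}^nw_k\zeta_ke^{-M\zeta_k/32}\ge\frac{e^{-M/32}}{64}B_n+o_P(B_n).
\]
The second inequality uses Eq.~(\ref{zeta}) and the Lipschitz continuity of $xe^{-Mx/32}$ on $[0,\infty)$. Since $b^2\in[1/M,M]$, Proposition 1 gives
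\[
\big|\Psi_n(\widetilde b_n^2)-\Psi_n(b^2)\big|\le2|\Psi_n(b^2)|=O_P(B_n^{1/2}).
\]
The mean value theorem completes the proof of (i).

\medskip
(ii) If $B_n$ is bounded, then $w=0$. Take $Q^\ast$ from Proposition 2, let $u<u'$ be admissible, and put $\Theta=[u,u']$. The laws $F_u$ and $F_{u'}$ have the same support, so the two laws of $(Z_1,\ldots,Z_n)$ are equivalent for each $n$. We use the theorem of Kabanov, Liptser and Shiryaev (Shiryaev, 1996: Section VII.6). It states that two such laws are equivalent on the infinite trajectory if the squared Hellinger distances between their one-step conditional laws have a finite sum almost surely under both. By the Cauchy-Schwarz inequality, Eq.~(\ref{ik}) and Eq.~(\ref{info0}),
\[
\sum_j\left(\sqrt{P_u(j)}-\sqrt{P_{u'}(j)}\right)^2\le\frac{(u'-u)^2}{4}\sup_{t\in\Theta}i_k(z,t)\le\frac{Cz^2}{s_k^4}.
\]
Under either law, Lemma 3 gives $\E\sum_kZ_{k-1}^2/s_k^4\le C\sum_kw_k^2<\infty$. The laws are therefore equivalent. An estimator consistent at both $u$ and $u'$ would converge almost surely, along a subsequence, to different limits under the two laws. This is impossible.

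\section{Proof of Theorem 2}

(i) We first construct an estimator that works near a given value $u_0\in[1/M,M]$. Fix $\varepsilon\in(0,1)$ and take $f$ from Eq.~(\ref{dual}) with $u=u_0$. Put
\[
d_k(u):=\E f''(\eta_k+\sqrt{uw_k}\,Y),\qquad e_k(u):=\E f^2(\eta_k+\sqrt{uw_k}\,Y).
\]
There are an open interval $O\ni u_0$ and an index $k_0$ such that
\[
2d_k(u)-e_k(u)\ge(1-\varepsilon)J(u)\quad\mbox{for all } u\in O,\ k\ge k_0,\ Q\in\cQ .
\]
Otherwise the inequality would fail along a sequence with $k\to\infty$ and $u\to u_0$. By Lemma 2, a subsequence would have $\eta_k\Rightarrow\nu\in\cK$, and its limit would contradict Eq.~(\ref{dual}).

Let $b^2\in O$. Denote by $\bar d_n$ and $\bar e_n$ the averages of $d_k(b^2)$ and $e_k(b^2)$, $k\le n$, with weights $w_k^2/B_n$. Then $2\bar d_n-\bar e_n\ge(1-\varepsilon)J(b^2)+o(1)$, so $\bar d_n$ is bounded away from zero for large $n$. Since $\bar e_n(2\bar d_n-\bar e_n)\le\bar d_n^{\,2}$,
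\begin{equation}\label{ratio}
J(b^2)\,\bar e_n/\bar d_n^{\,2}\le(1-\varepsilon)^{-1}+o(1).
\end{equation}
The bounds on $G_k'$ and $G_k''$ give, for $u\in[1/M,M]$,
\[
\big|\zeta_kG_k'(u\zeta_k)-\tfrac12w_kd_k(b^2)\big|\le C|\zeta_k-w_k|+Cw_k|u-b^2| .
\]
By Eq.~(\ref{zeta}) and Theorem 1(i), it follows that $-\Psi_n'(u)=\frac12B_n(\bar d_n+o_P(1))$ uniformly for $u$ between $b^2$ and $\widetilde b_n^2$. Define
\[
T_n:=\widetilde b_n^2-\Psi_n(\widetilde b_n^2)/\Psi_n'(\widetilde b_n^2),
\]
with $T_n:=\widetilde b_n^2$ if the denominator vanishes. The mean value theorem, Theorem 1(i) and Proposition 1 yield $T_n-b^2=2S_n/(B_n\bar d_n)+o_P(B_n^{-1/2})$. Since $\E S_n^2\le B_n(\bar e_n+o(1))$, Eq.~(\ref{ratio}) shows that
\begin{equation}\label{expand}
I_n(b^2)^{1/2}(T_n-b^2)=\Xi_n+o_P(1),\qquad \E\,\Xi_n^2\le(1-\varepsilon)^{-1}+o(1),
\end{equation}
uniformly in $Q\in\cQ$ and in $F\in\cF$ with $b^2\in O$.

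Now cover $[1/M,M]$ by finitely many such intervals $O_j$, with estimators $T_{n,j}$. Let $\psi_j$ be a continuous partition of unity on $[1/M,M]$, with $\psi_j$ supported in a compact subset of $O_j$. Consider $T_n^\varepsilon:=\sum_j\psi_j(\widetilde b_n^2)T_{n,j}$. If $b^2\notin O_j$, then $\psi_j(\widetilde b_n^2)=0$ with probability tending to one uniformly. If $b^2\in O_j$, then $\psi_j(\widetilde b_n^2)=\psi_j(b^2)+o_P(1)$. By convexity of the square, $T_n^\varepsilon$ satisfies Eq.~(\ref{expand}) on all of $\cF$, with $\Xi_n=\sum_j\psi_j(b^2)\Xi_{n,j}$.

The function $\min(x^2,H)$ is bounded and Lipschitz. The maximal risk of $T_n^\varepsilon$ is therefore at most $(1-\varepsilon)^{-1}+o(1)$ for each $H$. A diagonal choice $\widehat b_n^2:=T_n^{\varepsilon_n}$, with $\varepsilon_n\to0$ slowly, proves (i).

\medskip
(ii) Take $Q^\ast$ from Proposition 2, and put $\delta_n^2:=H/(4I_n(b^2))\to0$. By Eq.~(\ref{info}) and the bound $i_k\le C$, the Fisher information of $(Z_1,\ldots,Z_n)$ is at most $(1+o(1))I_n(b^2)$, uniformly on $\Theta_n:=[b^2-\delta_n,b^2+\delta_n]$. Let $T_n^\ast$ be the point of $\Theta_n$ nearest to $T_n$. For $u\in\Theta_n$,
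\[
I_n(b^2)(T_n^\ast-u)^2\le\min\big\{I_n(b^2)(T_n-u)^2,\,H\big\}.
\]
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk from below by $1/(\bar I+I_0)$. Here $\bar I$ is the prior mean of the Fisher information of the data, and $I_0$ is the Fisher information of the prior density, which must vanish at the ends of the interval. It applies because the probability of each trajectory is a polynomial in $u$ and the score has mean zero. The prior density $\delta_n^{-1}\cos^2(\pi(u-b^2)/(2\delta_n))$ on $\Theta_n$ has $I_0=\pi^2/\delta_n^2$. Hence
\[
\sup_{u\in\Theta_n}I_n(b^2)\,\E_u(T_n^\ast-u)^2\ge\frac{1}{1+o(1)+4\pi^2/H},
\]
which gives Eq.~(\ref{lower}).

\section{Proof of Theorem 3}

Let $\kappa_0$ be the minimum of $I$ over the laws on $[0,\infty)$ with mean at most one. After a shift, this is $J$ for $m=1$, $v=\infty$, $w=0$. By Lemma 2 it is attained, finite and positive. By scaling, a minimizer has mean exactly one, and $\kappa_0$ is the best constant in Eq.~(\ref{ineq}). Put
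\begin{equation}\label{a0}
a_0:=\min_{x>0}\left(x+\frac{\kappa_0}{24x^4}\right)=\frac54\left(\frac{\kappa_0}{6}\right)^{1/5}.
\end{equation}
This minimum is attained at $x=4a_0/5$. To prove $\kappa_0=\kappa$, we must show that $\omega=a_0$. The substitution $g(x)=12y(x-a)$ turns Eq.~(\ref{PI}) on $(-a,\infty)$ into
\begin{equation}\label{Ea}
2g''-g^2=24(a-x)
\end{equation}
on $(0,\infty)$.

\head{Step 1: an interior estimate.} Let $g$ solve Eq.~(\ref{Ea}) on $[x_0-2r,x_0+2r]$, and let $K$ be the maximum of $|a-x|$ there. Choose a cutoff $\chi$ supported in this interval, equal to one on $[x_0-r,x_0+r]$, with $|(\chi^4)''|\le Cr^{-2}\chi^2$. Multiplying the equation by $\chi^4$ and integrating by parts,
\[
\int g^2\chi^4\le2\int|g|\,|(\chi^4)''|+96rK\le\frac12\int g^2\chi^4+Cr^{-3}+96rK .
\]
The integrals of $g^2$ and $|g''|$ over $[x_0-r,x_0+r]$ are therefore at most $C(r^{-3}+rK)$. Using $|g|\le r^{-2}+r^2g^2$, we obtain
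\begin{equation}\label{apriori}
|g(x_0)|+r|g'(x_0)|\le C\int_{x_0-r}^{x_0+r}\left(\frac{|g|}{r}+r|g''|\right)\le C(r^{-2}+r^2K).
\end{equation}
For a solution on $(0,\infty)$, the choice $r=x_0^{-1/4}$ gives
\begin{equation}\label{growth}
g(x)=O(x^{1/2}),\qquad g'(x)=O(x^{3/4}),\qquad x\to\infty .
\end{equation}

\head{Step 2: $\omega\le a_0$.} Let $g$ solve Eq.~(\ref{Ea}) on $(0,\infty)$. Let $\nu$ be a law on $[0,\infty)$ with finite mean and finite $I(\nu)$, and let $h$ be as in Lemma 1. With $\chi$ as in Proposition 2, the function $f(x)=\chi(x/N)g(x+\varepsilon)$ agrees on $[0,\infty)$ with an element of $C_c^\infty$. We have $\chi^2\le\chi$, and for $N>|a|$ we have $a-\varepsilon-x<0$ wherever $x\ge0$ and $\chi(x/N)<1$. Hence Eq.~(\ref{growth}) gives
\[
2f''-f^2\ge24(a-\varepsilon-x)-O(N^{-1/4})\quad\mbox{uniformly in }x\ge0 .
\]
Insert this in Eq.~(\ref{square}), and let $N\to\infty$ and then $\varepsilon\to0$. By Fatou's lemma,
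\begin{equation}\label{key}
\int(h-g)^2d\nu\le I(\nu)+24\int x\,d\nu-24a .
\end{equation}
For a minimizer rescaled to mean $4a_0/5$, the right side is $24(a_0-a)$. Thus $a\le a_0$.

\head{Step 3: a solution exists for $a=a_0$.} Fix $\varepsilon\in(0,1)$ and put $\kappa_1=(1-\varepsilon)\kappa_0$. By Lemma 2 there is $f\in C_c^\infty$ such that $\phi:=2f''-f^2$ satisfies $\int\phi\,d\nu\ge\kappa_1$ for all laws on $[0,\infty)$ with mean at most one. For $x\ge0$, let $\Phi(x)$ be the infimum of $\int\phi\,d\nu$ over the laws on $[0,\infty)$ with mean at most $x$. The function $\Phi$ is finite and convex. A supporting line at $x=1$ gives
\[
\phi(x)\ge\Phi(x)\ge\kappa_1+\lambda(1-x),\qquad x\ge0,
\]
and $\lambda>0$ because $\phi$ has compact support. Define $c$ by $\lambda c^5=24$, and put $\underline g(x)=c^2f(cx)$. By Eq.~(\ref{a0}) with $\kappa_1$ in place of $\kappa_0$,
\[
2\underline g''-\underline g^2\ge24\left(\frac{\kappa_1c^4}{24}+\frac1c-x\right)\ge24(a-x)\quad\mbox{on }[0,\infty),\qquad a:=(1-\varepsilon)^{1/5}a_0 .
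\]
For large $C$, the function $\overline g(x)=C+x$ satisfies $2\overline g''-\overline g^2\le24(a-x)$ and $\overline g\ge\underline g$ on $[0,\infty)$.

We use the method of lower and upper solutions (De Coster and Habets, 2006). If $\varphi$ is continuous, and $C^2$ functions $\underline g\le\overline g$ on a compact interval satisfy $\underline g''\ge\varphi(x,\underline g)$ and $\overline g''\le\varphi(x,\overline g)$, then $g''=\varphi(x,g)$ has a solution between them. So Eq.~(\ref{Ea}) has a solution on $[0,1/\varepsilon]$. Let $\varepsilon\to0$. By Eq.~(\ref{apriori}) and the equation itself, these solutions and their first two derivatives are bounded on compact subsets of $(0,\infty)$. A subsequence converges to a solution on $(0,\infty)$ with $a=a_0$. Hence $\omega=a_0$, the supremum is attained, and Eq.~(\ref{ineq}) is proved.

\head{Step 4: uniqueness.} Let $g$ be any solution on $(0,\infty)$ with $a=\omega$. Let $p$ be the density of any extremal law, rescaled to mean $4\omega/5$. The right side of Eq.~(\ref{key}) is zero, so $p''=gp$ on $(0,\infty)$. Since $p\ge0$, a zero of $p$ in $(0,\infty)$ would be double and would force $p\equiv0$. Thus $p>0$ there and $g=p''/p$. Keeping $p$ fixed, we see that $g$ is unique. Since $p\in C^1(\mathbb{R})$, we have $p(0)=p'(0)=0$. Two solutions of $p''=gp$ with these boundary values have zero Wronskian and are proportional. So $p=p_\ast$ is unique as well.

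\head{Step 5: the tail.} A positive integrable function cannot be concave on a half-line, so $g(x_1)>0$ for arbitrarily large $x_1$. For large $x_1$, the function $\ell(x)=\sqrt x-\sqrt{x_1}$ satisfies $2\ell''-\ell^2\ge24(\omega-x)$ on $[x_1,\infty)$. There the difference $\psi=\ell-g$ satisfies $2\psi''\ge\ell^2-g^2\ge2g\psi$. It follows that
\[
\Omega:=\psi'p-\psi p'=p^2(\psi/p)'=2\psi'p-(\psi p)'
\]
is non-decreasing. By Eq.~(\ref{growth}) and the finiteness of the mean, $\int_{x_1}^N\Omega=O(N^{1/2})$ along any sequence $N\to\infty$ with $p(N)\le1$. Therefore $\Omega\le0$, and $\psi/p$ is non-increasing. Since $\psi(x_1)<0$, we get $g\ge\ell\to\infty$.

Thus $p''\ge p$ on some half-line, on which $p$ is convex and decreases to zero. There $(p'+p)'\ge p'+p$, and $p'+p$ is bounded above. This forces $p'+p\le0$, so $p=O(e^{-x})$. Theorem 3 is proved.

\head{Proof of Corollary 1.} In case (i), $\min(m,v)=0$. Hence $w=1$, $\cK=\{\delta_0\}$, $J(u)=2/u^2$ and $B_n\sim n$. Every $Q\in\cQ$ has $\eta_k\Rightarrow\delta_0$, so Lemma 4 gives Eq.~(\ref{info}). No other property of $Q^\ast$ was used in proving Eq.~(\ref{lower}).

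In case (ii), $w=0$, $1\le m<\infty$ and $v\ge mv_\ast$. Theorem 3 gives $I\ge\kappa/m^4$ on $\cK$. The law of $m(W_\ast-1)$ belongs to $\cK$ and attains this value, so $J=\kappa/m^4$. It remains to note that $w_k\sim m^2k/((\alpha+1)\alpha_k)$.

For the immigration of Example 3, apply Lemma 5 with $W_k=W_\ast$, $a_k=0$ and $\sigma_k=\alpha_k$. This gives Eq.~(\ref{info0}) and hence Eq.~(\ref{info}), so the proofs of Theorem 1(ii) and Theorem 2(ii) apply to it.

\section{Conclusion}

Under Eq.~(\ref{A1})-(\ref{A2}), the offspring variance can be estimated consistently on $\cF$ for every known immigration in $\cQ$ if and only if $B_n\to\infty$. The worst-case asymptotic variance is then $4/(J(b^2)B_n)$. The fourth moments of immigration, which govern the rate of the CLSE, do not enter. The lower bounds remain valid when only two moments of immigration are known, but we do not claim that they are attained in that case.

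Outside the two regimes of Corollary 1, the constant $J$ is described only as a minimum. If $n\alpha_n=o(\beta_n^2)$ and $\beta_n=o(\alpha_n)$, it is the least value of $I$ over the laws with unit variance. The normal law, for which $I=2$, is not the minimizer: the density proportional to $\cosh^{-6}x$ has $I=48$ and variance $\pi^2/12-5/8$, which gives $J<1.88$. It would be interesting to identify the least favourable law in this regime too.

\vspace{0.3cm}\noindent{\bf REFERENCES}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Adali, A. and Tanveer, S. (2014). Rigorous analytical approximation of tritronqu\'ee solution to Painlev\'e-I and the first singularity. arXiv:1412.3782.

\item Barczy, M. and Bezd\'any, D. (2026). Functional limit theorems for Galton-Watson processes with inhomogeneous immigration towards a deterministic limit function. arXiv:2610.39771.

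\item Bercher, J.-F. and Vignat, C. (2009). On minimum Fisher information distributions with restricted support and fixed variance. {\it Information Sciences, 179}: 3832-3842.

\item Bobkov, S.G. (2024). Fisher-type information involving higher order derivatives. arXiv:2412.10200.

\item Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. {\it Bernoulli, 11}: 309-340.

\item De Coster, C. and Habets, P. (2006). {\it Two-Point Boundary Value Problems: Lower and Upper Solutions.} Amsterdam: Elsevier.

\item Fan, K. (1953). Minimax theorems. {\it Proceedings of the National Academy of Sciences of the USA, 39}: 42-47.

\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. {\it Bernoulli, 1}: 59-79.

\item Huber, P.J. (1964). Robust estimation of a location parameter. {\it Annals of Mathematical Statistics, 35}: 73-101.

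\item Hyrien, O. and Yanev, N.M. (2010). Modelling cell kinetics using branching processes with nonhomogeneous Poisson immigration. {\it Proceedings of the Bulgarian Academy of Sciences, 63}: 1405-1414.

\item Joshi, N. and Kitaev, A.V. (2005). The Dirichlet boundary value problem for real solutions of the first Painlev\'e equation on segments in non-positive semi-axis. {\it Journal f\"ur die reine und angewandte Mathematik, 583}: 29-86.

\item Lions, P.-L. and Toscani, G. (1995). A strengthened central limit theorem for smooth densities. {\it Journal of Functional Analysis, 129}: 148-167.

\item Lockhart, R. (1982). On the non-existence of consistent estimates in Galton-Watson processes. {\it Journal of Applied Probability, 19}: 842-846.

\item Lu, Y. (2026). Drift inference for unit-root Galton-Watson processes with immigration. arXiv:2609.17999.

\item Ma, Ch. and Wang, L. (2010). On estimation of the variances for critical branching processes with immigration. {\it Journal of Applied Probability, 47}: 526-542.

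\item Rahimov, I. (2007). Functional limit theorems for critical processes with immigration. {\it Advances in Applied Probability, 39}: 1054-1069.

\item Rahimov, I. and Yanev, G.P. (2012). Variance estimators in critical branching processes with non-homogeneous immigration. {\it Mathematical Population Studies, 19}(4): 188-199. arXiv:1205.0834.

\item Shiryaev, A.N. (1996). {\it Probability (2nd Edition).} New York: Springer.

\item Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. {\it Probability Theory and Related Fields, 88}: 77-106.

\item Yakovlev, A. and Yanev, N.M. (2006). Branching stochastic processes with immigration in analysis of renewing cell populations. {\it Mathematical Biosciences, 203}: 37-63.

\end{list}

\end{document}
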